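# A Short Proof of the Brown-Dennis Convergence Theorem for the Derivative Free Levenberg-Marquardt and Gauss Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Dennis proved that the finite difference Levenberg-Marquardt method converges locally to a stationary point with full rank Jacobian and small residual, provided that the damping is bounded and the increments are small and tend to zero. We give a short, self-contained proof. It needs no bound on the discretization error, and it applies to continuously differentiable residuals. Their quadratic convergence theorem, for a zero residual, a Lipschitz Jacobian of full rank, and parameters of the order of the residual, follows in a few more lines.

## 1. Introduction

Brown and Dennis [3] analyzed the Levenberg-Marquardt and Gauss methods with the Jacobian replaced by forward difference quotients. Their proof of local convergence carries the distance to the solution, the damping parameter and the increment through one explicit estimate, and then appeals to a result on perturbed recurrences.

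We show that a single first order estimate suffices, and that it need only be made for Gauss' method with the exact Jacobian. Damping merely averages the resulting bound with the current error, and the increment is handled by continuity. This proves the main theorem of [3] in full, under weaker smoothness assumptions. Section 4 compares the argument with earlier ones.

## 2. Description of the Methods

Let $F$ be a continuously differentiable map from an open subset of $E^N$ into $E^M$, with Jacobian $J$. The function to be minimized is $\|F(x)\|^2$. Vector norms are Euclidean and matrix norms are the induced ones.

Write $u_1,\dots,u_N$ for the coordinate vectors. For $h\neq0$ let $A(x,h)$ be the matrix with columns
$$\frac{F(x+hu_j)-F(x)}{h},\qquad j=1,\dots,N,$$
and put $A(x,0)=J(x)$. Given damping parameters $\mu_n\ge0$ and real increments $h_n$, the finite difference Levenberg-Marquardt (f.d.L.M.) method determines $x_{n+1}$ from
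$$(\mu_nI+A_n^TA_n)(x_{n+1}-x_n)=-A_n^TF(x_n),\qquad A_n=A(x_n,h_n).\tag{1}$$
Taking all $h_n=0$ gives the Levenberg-Marquardt (L.M.) method. Taking all $\mu_n=0$ gives the finite difference Gauss (f.d.G.) method, and doing both gives Gauss' method.

## 3. Convergence Results

Fix a point $x^*$ in the domain of $F$, and let $\lambda$ be the least eigenvalue of $J(x^*)^TJ(x^*)$. Theorem 1 of [3] assumes that $J(x^*)^TF(x^*)=0$, that $J$ has Lipschitz constant $K$ near $x^*$, and that $K\|F(x^*)\|<\lambda$. Since then $J(x)^TF(x^*)=(J(x)-J(x^*))^TF(x^*)$, these assumptions imply, with $\sigma=K\|F(x^*)\|$, that
$$\|J(x)^TF(x^*)\|\le\sigma\|x-x^*\|\quad\text{for all $x$ near $x^*$, where }0\le\sigma<\lambda.\tag{2}$$
We use only (2), a condition which goes back at least to Dennis [4]; see also [5, Section 10.2].

**Lemma 1.** *$A(x,h)$ is continuous in a neighborhood of $(x^*,0)$.*

*Proof.* Whether or not $h=0$, its $j$-th column is $\int_0^1J(x+shu_j)u_j\,ds$. ∎

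**Theorem 1.** *Let $F$ be continuously differentiable and satisfy (2). There are $r,\eta>0$ with the following property. If $\|x_0-x^*\|\le r$, if $\{\mu_n\}$ is bounded and nonnegative, and if $|h_n|\le\eta$ for all $n$ and $h_n\to0$, then the f.d.L.M. iterates are well defined and converge to $x^*$.*

*Proof.* Translate so that $x^*=0$, and set
$$g(x,h)=A(x,h)^T\,[F(x)-A(x,h)x].$$
Then (1) reads
$$(\mu_nI+A_n^TA_n)\,x_{n+1}=\mu_nx_n-g(x_n,h_n).$$
Because $F$ is continuously differentiable, $F(x)-J(x)x=F(0)+o(\|x\|)$, and so $g(x,0)=J(x)^TF(0)+o(\|x\|)$.

Fix $a,b$ with $\sigma<a<b<\lambda$. By Lemma 1 and (2) there is an $r>0$ such that, on the compact set $Q=\{(x,h):\|x\|\le r,\ |h|\le r\}$, the function $g$ is continuous, the eigenvalues of $A^TA$ exceed $b$, and
$$\|g(x,0)\|\le a\|x\|.\tag{3}$$
Whenever $(x_n,h_n)\in Q$, therefore, $x_{n+1}$ is well defined and
$$(\mu_n+b)\|x_{n+1}\|\le\mu_n\|x_n\|+\|g(x_n,h_n)\|.\tag{4}$$

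Since $ar<br$, (3) and uniform continuity give an $\eta\in(0,r]$ such that $\|g(x,h)\|\le br$ for $\|x\|\le r$ and $|h|\le\eta$. By (4), $\|x_n\|\le r$ then implies $\|x_{n+1}\|\le r$. Hence all the iterates exist, and $L=\limsup\|x_n\|\le r$.

Choose a subsequence of indices along which $\|x_{n+1}\|\to L$ and the bounded pairs $(x_n,\mu_n)$ converge, say to $(z,\mu)$. Then $\|z\|\le L$. Since $h_n\to0$, passing to the limit in (4) and using (3) gives
$$(\mu+b)L\le\mu\|z\|+\|g(z,0)\|\le(\mu+a)L.$$
As $a<b$, this forces $L=0$. ∎

*Remark 1.* The numbers $r$ and $\eta$ depend neither on $\{\mu_n\}$ nor on its bound. Moreover, the proof uses only that $A$ is continuous and $A(x,0)=J(x)$. It therefore covers central differences, and also a separate increment for each column, with $h$ a vector and $|h|$ its norm.

**Corollary 1.** *Under the hypotheses of Theorem 1, the L.M. iterates converge at least linearly.*

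*Proof.* Let $m=\sup\mu_n$. With $h_n=0$, (3) and (4) give
$$\|x_{n+1}\|\le\frac{\mu_n+a}{\mu_n+b}\,\|x_n\|\le\frac{m+a}{m+b}\,\|x_n\|,\tag{5}$$
and the last factor is less than one. ∎

When the residual vanishes, (2) says only that $J(x^*)$ has rank $N$. In this case the increments need not tend to zero.

**Theorem 2.** *Let $F$ be continuously differentiable, let $F(x^*)=0$, and let $J(x^*)$ have rank $N$. There are $r,\eta>0$ such that the f.d.L.M. iterates are well defined and converge at least linearly to $x^*$ whenever $\|x_0-x^*\|\le r$, $\{\mu_n\}$ is bounded and nonnegative, and $|h_n|\le\eta$ for all $n$. If moreover $J$ is Lipschitz near $x^*$, and both $\mu_n$ and $|h_n|$ are $O(\|F(x_n)\|)$, then*
$$\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2).$$

*Proof.* Keep the notation above, with $x^*=0$ and $\sigma=0$. Since $F(x)=\int_0^1J(sx)x\,ds$, we have $g(x,h)=G(x,h)x$, where
$$G(x,h)=A(x,h)^T\Big[\int_0^1J(sx)\,ds-A(x,h)\Big].$$
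Both matrices in the bracket tend to $J(0)$ as $(x,h)\to(0,0)$. We may therefore decrease $r$ until $\|G\|\le a$ on $Q$, and take $\eta=r$. By induction, (4) gives (5) for every $n$, which proves the first assertion.

If $J$ is Lipschitz, both matrices in the bracket are $J(0)+O(\|x\|+|h|)$; for $A$ this follows from the integral in Lemma 1. Thus $G(x,h)=O(\|x\|+|h|)$. Also $F(x_n)=O(\|x_n\|)$, so $\mu_n$ and $|h_n|$ are $O(\|x_n\|)$. By (4),
$$b\|x_{n+1}\|\le\big(\mu_n+\|G(x_n,h_n)\|\big)\|x_n\|=O(\|x_n\|^2).\qquad∎$$

**Corollary 2.** *Under the hypotheses of Theorem 2, with $J$ Lipschitz near $x^*$ and $\mu_n=O(\|F(x_n)\|)$, the L.M. iterates converge quadratically.*

*Proof.* Take $h_n=0$. ∎

*Remark 2.* Since $\mu_n=0$ is allowed throughout, these results include the f.d.G. and Gauss methods.

*Remark 3.* The rank condition is not repeated in the statement of Theorem 2 of [3], but the proof given there uses it. It cannot be omitted: for $F(x)=x^2$, Gauss' method gives $x_{n+1}=x_n/2$, and the convergence is only linear.

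## 4. Comparison with Earlier Proofs

The closest argument is that of Brown and Dennis. From it we keep the step leading to (4): write the iteration in terms of the error, and bound the inverse matrix by means of its least eigenvalue. Dennis and Schnabel [5, Section 10.2] use the same step for exact Lipschitz Jacobians under condition (2). Table A shows what becomes of the other steps.

**Table A.** *Ingredients of the two proofs of Theorem 1*

| Ingredient | Brown and Dennis [3] | Section 3 |
|---|---|---|
| Discretization error | An $O(h)$ bound, quoted from earlier work and applied twice | No bound; continuity only |
| Norms | Conversion between $\ell_1$ and $\ell_2$ | One norm |
| Error of one step | Mean value argument and a splitting into five terms | Estimate (3), free of $\mu$ and $h$ |
| Auxiliary choices | $C,C',\eta',D_1,\lambda',B,r,\eta'',\delta,\eta$ | $a,b,r,\eta$ |
| Invariant ball | A contraction factor depending on $\{\mu_n\}$, and two cases for $\eta$ | A weighted mean of two numbers not exceeding $r$ |
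| Convergence | A result on recurrences, quoted from Traub [10, p. 41] | One passage to the limit in (4) |

The idea of treating a difference method as a perturbation of an exact method is not ours. Lemma 1 is an instance of the consistency property of Ortega and Rheinboldt [9, Section 11.2]. Boggs and Dennis [2] extend that notion and apply it to the f.d.L.M. method within a general theory based on asymptotic stability for differential equations. The upper limit argument is also standard. Our contribution is to apply continuity directly to the undamped function $g$, after which neither discretization estimates nor a stability theory are needed.

Other local analyses have different aims. Häußler [8] proves fixed point theorems for the Gauss and L.M. methods. Ferreira, Gonçalves and Oliveira [6] obtain explicit convergence balls for inexact Gauss-like methods from majorant functions and perturbation bounds for the pseudoinverse; their result for Lipschitz Jacobians requires $\sqrt2\,K\|F(x^*)\|<\lambda$. The papers [1, 7] replace full rank by an error bound, for exact Lipschitz Jacobians.

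The following example confirms that the omitted estimates are not being used implicitly, since they can fail under the hypotheses of Theorem 1.

*Example.* Let $N=1$, $M=2$, $x^*=0$ and
$$F(x)=\big(x+|x|^{3/2},\ 1+x^2/4\big)^T.$$
Here $\lambda=1$ and $J(x)^TF(0)=x/2$, so Theorem 1 applies with $\sigma=1/2$. For $h>0$, however,
$$A(0,h)-J(0)=(h^{1/2},\ h/4)^T,$$
which is not $O(h)$. Likewise the remainder $F(x)-F(0)-J(0)x$ is not $O(x^2)$.

The example also shows that the condition $h_n\to0$ cannot be dropped from Theorem 1. For a constant increment $h\ne0$ and bounded damping, convergence to $0$ would give $A(0,h)^TF(0)=0$ by (1), whereas $A(0,h)^TF(0)=h/4$.

## Conclusions

Under condition (2), with bounded damping and small increments tending to zero, local convergence of the f.d.L.M. method follows from the single estimate (3) and compactness. Lipschitz continuity of the Jacobian is used only for the quadratic rate. The proof gives the existence of $r$ and $\eta$, as the theorems of [3] assert, but it does not supply numerical values for them.
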